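\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of the random-subspace walk\\ via one quadratic inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Gupta, Miller, Ravikumar, and Venkatesan for minimizing a continuous function along random subspaces.
Their sampling estimate, which is proved on compact Lie groups and then transferred to Grassmannians, is replaced by the expectation of a single quadratic polynomial.
The proof also gives more: with the same hypotheses and the same success probability, the contraction factor improves from $1-\Theta_\ell/\sqrt2$ to $1-\sqrt2\,\Theta_\ell$, where $\Theta_\ell$ is the gap parameter.
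An example shows that the corresponding constant for the initial step is the best possible.
\end{abstract}

\section{Introduction}

\subsection{Motivation: what the convergence guarantee rests on}

The random-subspace walk of Gupta, Miller, Ravikumar, and Venkatesan \cite{GMRV} minimizes a continuous function $\ell:\mathbb R^d\to\mathbb R$ as follows.
It draws several random $k$-dimensional subspaces through the current point, minimizes $\ell$ on each, and moves to the best point found.
Their main result \cite[Theorem~3]{GMRV} says that, with an explicit probability, the loss approaches its global minimum geometrically.
The rate is governed by the \emph{gap parameter} $\Theta_\ell$, which compares the standard deviation of the restricted minima to their range.

That theorem is developed in the setting of compact groups and homogeneous spaces.
Its hypothesis, however, is a lower bound on a variance, and so we ask: \emph{how directly can that variance be turned into progress?}

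\subsection{A proof by completing the square}

Score a random subspace by a number $Y\in[0,1]$, with $0$ for the worst subspace and $1$ for the best.
The polynomial $Y(Y-2t)$ lies below the indicator of the event $Y>2t$, and its mean is at least $\Var Y-t^2$.
So a variance of $2t^2$ forces a score above $2t$ with probability at least $t^2$.
Using this once per step proves the theorem, with twice the stated relative progress at each step.

\subsection{Organization of this paper}

Section~\ref{sec:related} compares this argument with earlier ones.
The proof consists of the setup and lemma in Section~\ref{sec:ingredients} and the deduction in Section~\ref{sec:analysis}.
Section~\ref{sec:example}, which the proof does not use, shows that an inequality like the lemma cannot be avoided and that its constant is optimal.
Section~\ref{sec:discussion} has closing comments.

\section{Related Work}\label{sec:related}

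\textbf{Comparison to the original proof.}
The only earlier proof we know of is the one in \cite{GMRV}.
It is already elementary, since Kazhdan's Property (T) serves there only as motivation.
It has three stages.
\begin{enumerate}
\item A level-set bound is proved on a compact Lie group. The variance is bounded, using orthogonality, by a second moment about the maximum. That moment is estimated on three pieces of the group (one is empty in this application), and a contradiction gives the bound.
\item The bound is transferred to two kinds of Grassmannian, by writing each as a quotient of an orthogonal group.
\item It is applied with a different constant $\delta(x_i)$ at each iterate. The resulting rates and probabilities are then compared with $\Theta_\ell$.
\end{enumerate}
We replace the first stage by one pointwise inequality and one identity.
These apply to any random variable in $[0,1]$, so the second stage disappears.
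They need only a lower bound on the variance, so the constants $\delta(x_i)$ disappear too.
We keep from \cite{GMRV} the two geometric observations (\ref{eq:geometry}) and the scheme of multiplying best-of-$T$ success probabilities.
The authors remark, without details, that their constant $1/\sqrt2$ can be improved.

\medskip\noindent
\textbf{Analysis via moment inequalities.}
Bounding a probability by the mean of a polynomial is the classical method of Chebyshev and Markov; see \cite{BP}, and \cite{DH} for two moments on a bounded interval.
The polynomial we use, which vanishes at both ends of an interval, is familiar from the Bhatia--Davis variance bound \cite{BD}.
Lemma~\ref{lem:square} is an instance of this method, and we claim no novelty for it as an inequality.
The estimate in \cite{GMRV} is instead a form of Kolmogorov's converse to Chebyshev's inequality \cite[Chapter~IV]{Kol}.

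\medskip\noindent
\textbf{Other random-subspace methods.}
Stich, M\"uller, and G\"artner \cite{SMG} analyze minimization along random lines for convex functions.
Cartis, Massart, and Otemissov \cite{CMO} prove global convergence of repeated random embeddings for Lipschitz functions, using conic integral geometry.
We use no result from any of these works.

\section{Mathematical ingredients}\label{sec:ingredients}

\subsection*{Random planes and restricted minima}

\textbf{Sampling.}
Let $d>k>1$.
Write $\mathcal G_{k,d}$ for the set of $k$-dimensional linear subspaces (``planes'') of $\mathbb R^d$, and $\mathcal G_{k,d,x}$ for the set of those containing $x$.
A uniform element of $\mathcal G_{k,d}=\mathcal G_{k,d,0}$ is the span of $k$ independent standard Gaussian vectors.
For $x\ne0$, a uniform element of $\mathcal G_{k,d,x}$ is the span of $x$ and $k-1$ such vectors.
These are the rotation-invariant laws of \cite{GMRV}.
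The symbols $\mathbb P_x$ and $\Var_x$ refer to the uniform law on $\mathcal G_{k,d,x}$.

\medskip\noindent
\textbf{The objective.}
As in \cite[Section~3]{GMRV}, the loss $\ell:\mathbb R^d\to\mathbb R$ is continuous and coercive throughout, and
\[
\phi(\eta)=\min_{y\in\eta}\ell(y).
\]
The function $\phi$ is continuous, because $\phi(\eta)=\min_{|y|\le R}\ell(P_\eta y)$ for one fixed large $R$, where $P_\eta$ is the orthogonal projection onto $\eta$.
Put
\[
\alpha_{\min}=\min\phi=\min\ell,\qquad \alpha_{\max}=\max\phi,\qquad \Delta=\alpha_{\max}-\alpha_{\min}.
\]
We assume $\Delta>0$. Otherwise every plane contains a global minimizer, and the parameters below are undefined.

Let $m_x$ and $M_x$ be the minimum and maximum of $\phi$ on $\mathcal G_{k,d,x}$. Then
\begin{equation}\label{eq:geometry}
m_x=\alpha_{\min}\qquad\text{and}\qquad M_x\le\ell(x).
\end{equation}
Indeed, since $k\ge2$, some plane contains both $x$ and a global minimizer; and $x$ is a competitor in the minimum over any plane through $x$.

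\medskip\noindent
\textbf{The two parameters.}
The constants of \cite[(4.2) and (4.5)]{GMRV} are
\begin{equation}\label{eq:parameters}
\delta=\frac{\sqrt{\Var_0\phi}}{\sqrt2\,\Delta},
\qquad
\Theta_\ell=\inf_{x\ne0,\ M_x>m_x}\frac{\sqrt{\Var_x\phi}}{M_x-m_x}.
\end{equation}
Here $\delta>0$, since $\phi$ is continuous and nonconstant.
A standard deviation is at most half the range, so $\sqrt2\,\delta$ and $\Theta_\ell$ are at most $1/2$.
In particular, all contraction factors below are positive.

\subsection{From variance to a probability of improvement}

\begin{lemma}\label{lem:square}
Let $t>0$, and let $Y$ be a random variable in $[0,1]$ with $\Var Y\ge2t^2$. Then $\mathbb P[Y>2t]\ge t^2$.
\end{lemma}

\begin{proof}
The product $Y(Y-2t)$ is at most $1$, and it is positive only when $Y>2t$. Hence
\[
\mathbb P[Y>2t]\ \ge\ \mathbb E\,[Y(Y-2t)]\ =\ \Var Y+(\mathbb EY-t)^2-t^2\ \ge\ t^2,
\]
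as claimed.
\end{proof}

\section{The random-subspace walk: algorithm, guarantee, and an example}

\subsection{The algorithm}

Algorithm~\ref{alg:walk} restates the procedure of \cite{GMRV}.
A \emph{round at $x$} draws $T$ fresh independent uniform planes from $\mathcal G_{k,d,x}$, obtains a minimizer of $\ell$ on each from a black box, and outputs one of these $T$ points with the least loss.
The black box and the tie-breaking rule are arbitrary, provided they are measurable.

\begin{algorithm}[ht]
\caption{The walk of \cite{GMRV}, with $T\ge1$ and tolerance $\epsilon_a>0$}\label{alg:walk}
\begin{algorithmic}[1]
\State Fix $x_0\in\mathbb R^d$, let $x_1$ be the output of a round at $0$, and set $i=1$
\While{$\ell(x_{i-1})-\ell(x_i)>\epsilon_a$}
  \State Let $x_{i+1}$ be the output of a round at $x_i$, and increase $i$ by $1$
\EndWhile
\State \Return $x_i$
\end{algorithmic}
\end{algorithm}

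We define $x_i$ for all $i$ by continuing the rounds after the stopping test is met.
This convention is implicit in the proof in \cite{GMRV}, and it is needed for a statement about $x_{n+1}$ to make sense: for large $\epsilon_a$ the loop is never entered.

\subsection{Convergence analysis}\label{sec:analysis}

Suppose $\Theta_\ell>0$, put $\theta=\Theta_\ell/\sqrt2$, and subtract a constant from $\ell$ so that $\alpha_{\min}=0$.
Lemma~\ref{lem:square}, applied to $Y=1-\phi/\Delta$ and to $Y=1-\phi/M_x$, gives
\begin{equation}\label{eq:onesample}
\mathbb P_0\big[\phi\le(1-2\delta)\Delta\big]\ge\delta^2,
\qquad
\mathbb P_x\big[\phi\le(1-2\theta)M_x\big]\ge\theta^2
\end{equation}
for $x\ne0$.
The variance hypotheses are just (\ref{eq:parameters}), because $m_x=0$. If $M_x=0$, the second event is certain.
(The second bound also holds at $x=0$, should an iterate land there. Given the first Gaussian vector $g$, the plane is uniform in $\mathcal G_{k,d,g}$, and $M_g\le M_0$.)

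Now consider the events
\[
A_0=\{\ell(x_1)\le(1-2\delta)\Delta\},
\qquad
A_i=\{\ell(x_{i+1})\le(1-2\theta)\,\ell(x_i)\}\quad(i\ge1).
\]
The loss after a round is the least of $T$ independent values of $\phi$. So (\ref{eq:onesample}) and $M_x\le\ell(x)$ give
\[
\mathbb P[A_0]\ge1-(1-\delta^2)^T,
\qquad
\mathbb P[A_i\mid x_1,\dots,x_i]\ge1-(1-\theta^2)^T.
\]
Since $x_1,\dots,x_i$ determine $A_0,\dots,A_{i-1}$, these bounds multiply to a lower bound for $\mathbb P[A_0\cap\dots\cap A_n]$.
On that intersection, $\ell(x_{i+1})\le(1-2\delta)(1-2\theta)^i\Delta$ for $0\le i\le n$.
This proves the main assertion of the following theorem.

\begin{theorem}\label{thm:main}
Let $\ell$ be continuous and coercive with $\Theta_\ell>0$, and let $n\ge0$. With probability at least
\begin{equation}\label{eq:probability}
\big(1-(1-\delta^2)^T\big)\big(1-(1-\Theta_\ell^2/2)^T\big)^n,
\end{equation}
the iterates of Algorithm~\ref{alg:walk} satisfy, for all $0\le i\le n$,
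\begin{align}
\ell(x_{i+1})-\alpha_{\min}
&\le(1-2\delta)\big(1-\sqrt2\,\Theta_\ell\big)^i\Delta \label{eq:new}\\
&\le(1-\delta)\big(1-\Theta_\ell/\sqrt2\big)^i\Delta. \label{eq:old}
\end{align}
Suppose now that $n\ge1$. On the same event,
\begin{equation}\label{eq:difference}
\ell(x_n)-\ell(x_{n+1})\le\ell(x_n)-\alpha_{\min}\le(1-\delta)\big(1-\Theta_\ell/\sqrt2\big)^{n-1}\Delta,
\end{equation}
and the algorithm stops after at most $n$ passes through its loop provided that
\begin{equation}\label{eq:n}
n\ge\left\lceil\frac{\log\big(\epsilon_a/((1-\delta)\Delta)\big)}{\log(1-\Theta_\ell/\sqrt2)}\right\rceil+1.
\end{equation}
The bound (\ref{eq:probability}) is at least $1/2$ whenever
\begin{equation}\label{eq:T}
T\ge\max\left(\frac{\log(1-2^{-1/2})}{\log(1-\delta^2)},\ \frac{\log(1-2^{-1/(2n)})}{\log(1-\Theta_\ell^2/2)}\right).
\end{equation}
\end{theorem}

\begin{proof}[Proof of the remaining assertions]
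Inequality (\ref{eq:difference}) follows from $\ell(x_{n+1})\ge\alpha_{\min}$ and (\ref{eq:old}) with $i=n-1$.
Under (\ref{eq:n}) its right side is at most $\epsilon_a$, so the loop has ended by the test at $i=n+1$.
Under (\ref{eq:T}), each of the two factors in (\ref{eq:probability}) is at least $2^{-1/2}$.
\end{proof}

\medskip\noindent
{\bf Remarks:}
\begin{enumerate}
\item The assertions with (\ref{eq:old})--(\ref{eq:T}) are those of \cite[Theorem~3]{GMRV}, and (\ref{eq:new}) is the improvement.
Its source is the identity $Y(Y-2t)=(Y-t)^2-t^2$.
We take the second moment about the midpoint of the interval of bad scores, while the original proof takes it about an endpoint. At the same cost, our interval can be twice as long.

\item For convergence in mean, even Lemma~\ref{lem:square} is unnecessary.
The score $Y=1-\phi/M_x$ satisfies $\mathbb EY\ge\mathbb EY^2\ge\Var Y\ge\Theta_\ell^2$, so iterating conditional expectations gives
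\[
\mathbb E\,[\ell(x_{n+1})-\alpha_{\min}]\le(1-\Theta_\ell^2)^n\Delta
\]
for every $T\ge1$.
As the losses are nonincreasing from $x_1$ on, $\ell(x_n)\to\alpha_{\min}$ almost surely, even when $T=1$.
This rate per round is slower than (\ref{eq:old}), so it does not replace Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{An example}\label{sec:example}

Take $d=3$, $k=2$, and a unit vector $e$.
Let $h:[0,\infty)\to[0,\infty)$ be continuous and piecewise linear, with $h(0)=0$, $h(1)=1$, and all slopes in some interval $[a,b]\subset(0,\infty)$.
Put $\ell(y)=h(|y-e|)$.
A plane with unit normal $\nu$ then has $\phi=h(|\langle\nu,e\rangle|)$.

For a uniform plane through $x\ne0$, this equals $h(r|\cos\omega|)$, where $r$ is the distance from $e$ to the line $\mathbb Rx$ and $\omega$ is a uniform angle.
Its range has length at most $br$.
Its variance is at least $a^2r^2\Var|\cos\omega|$, by the formula $\Var Z=\frac12\mathbb E(Z-Z')^2$ with $Z'$ an independent copy of $Z$.
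Hence $\Theta_\ell>0$.

For a uniform plane in $\mathcal G_{2,3}$, the quantity $|\langle\nu,e\rangle|$ is uniform on $[0,1]$ by Archimedes' theorem, and $\alpha_{\min}=0$, $\Delta=1$.
Every quantile function with values in $[0,1]$ is an $L^1[0,1]$ limit of such functions $h$.
So for any $Y\in[0,1]$ with variance $2t^2>0$, there are losses $\ell_j$ with positive gap parameter such that
\begin{equation}\label{eq:limit}
1-\phi_j\to Y\ \text{ in law},\qquad \delta_j\to t.
\end{equation}

\medskip\noindent
{\bf A scalar inequality is unavoidable:}
For $n=0$ and $T=1$, the original bound (\ref{eq:old}) says $\mathbb P[1-\phi_j-\delta_j\ge0]\ge\delta_j^2$.
By (\ref{eq:limit}) and the portmanteau theorem, $\mathbb P[Y\ge t]\ge t^2$.
Thus any proof of the original theorem also proves this weaker form of Lemma~\ref{lem:square}, for every law on $[0,1]$.

\medskip\noindent
{\bf The constant $2$ is optimal:}
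Given $c>2$, choose $\lambda\in(0,1)$ with $c^2(1+\lambda)>8$.
Let $Y=1$ with probability $p=\lambda s^2$, and otherwise let $Y$ be $0$ or $2s$ with equal probabilities. As $s\downarrow0$,
\[
2t^2=\Var Y=(1-p)s^2+p(1-p)(1-s)^2\sim(1+\lambda)s^2.
\]
For small $s$ we therefore have $2s<ct<1$ and $\mathbb P[Y\ge ct]=p<t^2$.
Since $ct$ is not an atom of $Y$, (\ref{eq:limit}) gives $\mathbb P[\phi_j\le1-c\delta_j]<\delta_j^2$ for large $j$.
So Theorem~\ref{thm:main} becomes false if $1-2\delta$ is replaced by $1-c\delta$.

\section{Discussion}\label{sec:discussion}

The convergence theorem needs two facts about the planes through a point: each contains that point, and one contains a global minimizer.
Completing a square then converts the gap parameter into progress.
No group structure enters, so the same argument applies to other random search sets with these two properties, such as affine lines through the current point, with the parameters defined by the corresponding variances.
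Like \cite{GMRV}, we leave open the problem of bounding $\Theta_\ell$ from below for losses that arise in practice.

\begin{thebibliography}{GMRV26}

\bibitem[BD00]{BD}
R.~Bhatia and C.~Davis.
\newblock A better bound on the variance.
\newblock {\em American Mathematical Monthly}, 107(4):353--357, 2000.

\bibitem[BP05]{BP}
D.~Bertsimas and I.~Popescu.
\newblock Optimal inequalities in probability theory: a convex optimization approach.
\newblock {\em SIAM Journal on Optimization}, 15(3):780--804, 2005.

\bibitem[CMO21]{CMO}
C.~Cartis, E.~Massart, and A.~Otemissov.
\newblock Global optimization using random embeddings.
\newblock arXiv:2107.12102, 2021.

\bibitem[DH95]{DH}
A.~De~Schepper and B.~Heijnen.
\newblock General restrictions on tail probabilities.
\newblock {\em Journal of Computational and Applied Mathematics}, 64:177--188, 1995.

\bibitem[GMRV26]{GMRV}
K.~Gupta, S.~D. Miller, P.~Ravikumar, and R.~Venkatesan.
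\newblock Stochastic global optimization of continuous functions via random walks on Grassmannians.
\newblock arXiv:2605.14151, 2026.

\bibitem[Kol56]{Kol}
A.~N. Kolmogorov.
\newblock {\em Foundations of the Theory of Probability}.
\newblock Second English edition. Chelsea, 1956.

\bibitem[SMG11]{SMG}
S.~U. Stich, C.~L. M\"uller, and B.~G\"artner.
\newblock Optimization of convex functions with Random Pursuit.
\newblock arXiv:1111.0194, 2011.

\end{thebibliography}
\end{document}
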